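# The Communication Cost of Deciding the Structural Dimension in Distributed Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu, Zhu and Fan (2022) estimate a central subspace shared by $m$ heterogeneous nodes, and ask how its dimension should be decided in a distributed fashion. We study the first step of this decision. Each node has $n$ observations of $p$ covariates, satisfies the usual conditions for sliced inverse regression, and has a central subspace of fixed, known dimension $d$. The server must decide whether these subspaces coincide, so that the overall dimension is $d$, or have dispersion at least $\rho^2$. Each node may send $u$ bits and receive $v$ bits, in any number of rounds. For $n\ge p$, we prove that no test is reliable below the order
$$\rho^2\asymp\frac{p}{n\{m\min(p,\ u\sqrt m,\ u+v)\}^{1/2}} .$$
A test with at most two rounds attains this order within a factor $(\log N)^{1/2}$, where $N=nm$, provided $n\gtrsim p\log N$ and $u\gtrsim\log N$. Thus, up to logarithms, a one-bit answer at the full-data resolution needs links that carry order $p$ bits. Feedback can divide the uplink share by $\sqrt m$, and by no more. This last limit holds even if the overall dimension is known to be $d$ or $d+1$.

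*Key words and phrases:* Distributed testing, heterogeneity, interactive protocols, minimax lower bound, structural dimension.

## 1. Introduction

When data are stored at many sites, the regression of a response on the covariates often changes from site to site. Xu, Zhu and Fan (2022) allow for such changes through sufficient dimension reduction. Each node estimates a basis of its central subspace and sends it to a server, which averages the projection matrices. The cost is $pd_0$ numbers per node, where $d_0$ is the structural dimension. They remark that distinct local subspaces can be accommodated by taking their joint span. They also list the distributed determination of $d_0$ as an open problem.

Distributed rules for choosing the dimension have since been proposed by Chen, Xu and Zhu (2022) and Cui et al. (2023). Further estimation methods are given by Zhu, Xu and Zhu (2025) and Li et al. (2026). We know of no lower bound on the communication needed to choose the dimension. For estimating a Gaussian mean at the full-data rate, order $p$ bits per node are needed even when the server may broadcast freely (Braverman et al. (2016)). Since $d_0$ is a single integer, one might expect it to be much cheaper.

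Suppose node $j$ holds $n$ independent copies of $(\mathbf x_j,Y_j)\in\mathbb R^p\times\mathbb R$, independently across $j=1,\dots,m$. Let $\mathbf P_j$ be the projection onto its central subspace, which has dimension $d$. Define
$$\mathbf T=m^{-1}\sum_{j=1}^m\mathbf P_j,\qquad \Delta=m^{-1}\sum_{j=1}^m\|\mathbf P_j-\mathbf T\|_F^2=d-\operatorname{trace}(\mathbf T^2).$$
The matrix $\mathbf T$ is the population version of the aggregate of Xu, Zhu and Fan (2022), and its rank is $d_0$. Its eigenvalues lie in $[0,1]$ and sum to $d$. Hence $\Delta$ is between one and two times the sum of the eigenvalues after the $d$th. We test
$$H_0:d_0=d\qquad\text{against}\qquad H_1:\Delta\ge\rho^2. \tag{1.1}$$
Any rule for choosing $d_0$ provides such a test. The test also checks the assumption that the nodes have a common subspace.

We determine the minimax separation for (1.1), up to a logarithmic factor, as a function of the uplink and downlink budgets. The conditions are those stated in the abstract and made precise in Section 2.3. The main result is the lower bound, Theorem 2, which holds for fully interactive protocols.

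Sharp rates for testing whether a common Gaussian mean is zero with one-way communication were obtained by Szabó, Vuursteen and van Zanten (2023). See also Acharya, Canonne and Tyagi (2020), from whom we take the use of a shared random projection, and Canonne and Nimitt (2026). In that problem, each node can test the null hypothesis by itself. In (1.1), no node can, because the common subspace is unknown. Cai and Wei (2022) give an earlier example in which interaction helps to handle a nuisance parameter.

The closest interactive lower bounds concern the correlation between two parties (Chakrabarti and Regev (2012); Hadar et al. (2019); Sahasranand and Tyagi (2020)). Our term $u+v$ is essentially a sum of such bounds over the links, and it is vacuous when the server can broadcast. The term $u\sqrt m$ needs two further results. Lemma 3 bounds the information that an $m$-party conversation carries about an intraclass correlation. Lemma 4 shows that one extra direction, entering the nodes with hidden signs, is hard to distinguish from isotropic heterogeneity. Neither bound depends on the dimension or on the number of rounds.

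## 2. Distributed Testing

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Throughout, $m\ge2$, $p>d$ and $N=nm$.

A *$(u,v)$-protocol* proceeds in steps. At each step, the server uses everything it has received to select a node. It then either sends that node one bit or asks it for one bit. A node's answer depends on its data and on the history of its own link. All parties have shared randomness. Each node sends at most $u\ge1$ bits and receives at most $v\in[0,\infty]$ bits. Thus $v=0$ includes one-shot algorithms, and $v=\infty$ allows free broadcasting.

Fix slices $I_1,\dots,I_H$ of the real line, with $H\ge d+1$. Let $\boldsymbol\Gamma_j$ be the covariance matrix of the vector formed by $\mathbf x_j$ and the indicators $I(Y_j\in I_h)$. Denote its covariate block by $\boldsymbol\Sigma_j$, and its $p\times H$ cross block by $\boldsymbol\Lambda_j$. For a matrix $\boldsymbol\Gamma$ with such blocks, let $\Phi(\boldsymbol\Gamma)$ be the projection onto the top $d$ eigenvectors of $\boldsymbol\Omega(\boldsymbol\Gamma)=\boldsymbol\Sigma^{-1}\boldsymbol\Lambda\boldsymbol\Lambda^{\mathrm T}\boldsymbol\Sigma^{-1}$. Under the conditions of Section 2.3, $\Phi(\boldsymbol\Gamma_j)=\mathbf P_j$ (Li (1991)).

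The bias of a plug-in estimate of $\mathbf P_j$ can vary across nodes, and could be mistaken for heterogeneity. We reduce it using a Taylor expansion with sample splitting, as in Koltchinskii and Li (2023). Each node pairs its observations and divides the within-pair differences by $\sqrt2$. This gives independent centered vectors with covariance $\boldsymbol\Gamma_j$, which are split into three equal parts.

The first part gives a pilot second-moment matrix $\widehat{\boldsymbol\Gamma}_0$. Let $A_l$ be the $l$th derivative of $\Phi$ at $\widehat{\boldsymbol\Gamma}_0$, divided by $l!$. For each $l$, divide the second part into $l$ equal blocks, discarding any remainder, with second-moment matrices $\widehat{\boldsymbol\Gamma}_{l,1},\dots,\widehat{\boldsymbol\Gamma}_{l,l}$. Define
$$\mathbf Z_j=\sum_{l=0}^{\lceil\log N\rceil}A_l[\widehat{\boldsymbol\Gamma}_{l,1}-\widehat{\boldsymbol\Gamma}_0,\dots,\widehat{\boldsymbol\Gamma}_{l,l}-\widehat{\boldsymbol\Gamma}_0], \tag{2.1}$$
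regarded as a vector in $\mathbb R^{p^2}$. Define $\mathbf Z_j'$ in the same way from the third part, using the same pilot. Both are set to zero if the derivatives do not exist.

Let $\mathbf R$ be a shared $r\times p^2$ matrix with independent $N(0,1/r)$ entries. Put $\mathbf a_j=\mathbf R\mathbf Z_j$ and $\mathbf a_j'=\mathbf R\mathbf Z_j'$. Both of our tests reject $H_0$ when
$$\widehat\Delta=m^{-1}\sum_{j=1}^m(\mathbf a_j-\mathbf c)^{\mathrm T}(\mathbf a_j'-\mathbf c')\ \ge\ \rho^2/4, \tag{2.2}$$
for suitable centers $\mathbf c$ and $\mathbf c'$.

### 2.1. Case I: The server sends no feedback

**Algorithm 1.**

1. Node $j$ sends $\mathbf a_j$ and $\mathbf a_j'$.
2. The server evaluates (2.2), with $\mathbf c$ and $\mathbf c'$ equal to the averages $\bar{\mathbf a}$ and $\bar{\mathbf a}'$.

Each node sends $2r$ numbers.

### 2.2. Case II: The server sends feedback

A node that knows the centers can compute its own term in (2.2). The centers affect $\widehat\Delta$ only through the product of their two errors, so about $\sqrt m$ nodes suffice to estimate each coordinate.

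Let $k=\lceil\sqrt m\rceil$. Let $J_i$ consist of the integers $(i-1)k+1,\dots,ik$, reduced modulo $m$. Let $\varsigma$ and $\varsigma'$ be independent, shared, uniform permutations of the nodes.

**Algorithm 2.**

1. For $i=1,\dots,r$, the nodes in $\varsigma(J_i)$ send the $i$th coordinate of $\mathbf a_j$, and the server averages these to obtain the $i$th coordinate of $\mathbf c$. It obtains $\mathbf c'$ likewise, using $\varsigma'$ and $\mathbf a_j'$.
2. The server sends $\mathbf c$ and $\mathbf c'$ to every node.
3. Node $j$ returns $(\mathbf a_j-\mathbf c)^{\mathrm T}(\mathbf a_j'-\mathbf c')$, and the server evaluates (2.2).

Each node sends at most $4r/\sqrt m+3$ numbers and receives $2r$ numbers.

### 2.3. The nonasymptotic bounds

Fix a constant $c_*$ that is sufficiently large in terms of $d$ and $H$. The constants $c,C,c_1,C_1,\dots$ depend only on $d$, $H$ and $c_*$. We assume the following for every node.

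**(C1)** $\|\boldsymbol\alpha^{\mathrm T}(\mathbf x_j-E\mathbf x_j)\|_{\psi_2}\le c_*|\boldsymbol\alpha|$ for all $\boldsymbol\alpha\in\mathbb R^p$.

**(C2)** The eigenvalues of $\boldsymbol\Sigma_j$ lie in $[c_*^{-1},c_*]$.

**(C3)** The central subspace has dimension $d$, and $E(\mathbf x_j\mid\mathbf P_j\mathbf x_j)$ is affine. The $d$th singular value of $\boldsymbol\Lambda_j$ is at least $c_*^{-1}$.

The covariate distributions and the regression functions are otherwise unknown, and may differ across nodes. Under these conditions, define
$$\mathcal R(\rho)=\inf_{(u,v)\text{-protocols}}\Big\{\sup_{d_0=d}\operatorname{pr}(\text{reject})+\sup_{\Delta\ge\rho^2}\operatorname{pr}(\text{accept})\Big\}.$$
Define $\mathcal R_1(\rho)$ in the same way, with the second supremum further restricted to $d_0=d+1$. Then $\mathcal R_1(\rho)\le\mathcal R(\rho)$.

We begin with the upper bound.

**Lemma 1.** *Assume (C1)–(C3) and $n\ge Cp\log N$. With probability at least $0.99$, the pilots are such that, conditionally on them and for all $j$,*
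$$|E\mathbf Z_j-\operatorname{vec}\mathbf P_j|\le C/N,\qquad \operatorname{trace}\operatorname{cov}(\mathbf Z_j)\le Cp/n,\qquad\|\operatorname{cov}(\mathbf Z_j)\|\le C/n.$$

Condition on such pilots, and put
$$\Delta^*=m^{-1}\sum_j|E\mathbf Z_j-E\bar{\mathbf Z}|^2,\qquad \psi=\frac{p}{n\{m\min(r,p)\}^{1/2}}.$$

**Lemma 2.** *Algorithm 1 satisfies $E(\widehat\Delta-\Delta^*)^2\le C(\Delta^{*2}/r+\psi^2+\Delta^*\psi)$. For $m\ge3$, Algorithm 2 satisfies the same bound with $C\Delta^{*2}/m$ added.*

These lemmas give our first theorem.

**Theorem 1.** *Assume (C1)–(C3), $n\ge Cp\log N$ and $u\ge C\log N$. Then $\mathcal R(\rho)\le1/10$ whenever*
$$\rho^2\ge\frac{Cp}{n\sqrt m}\min\Big(p,\ \frac{u\sqrt m}{\log N},\ \frac{u+v}{\log N}\Big)^{-1/2}.$$
*This is attained by Algorithm 1 or 2, with each transmitted number rounded to $O(\log N)$ bits.*

We turn to the lower bound. The next two lemmas concern any deterministic $(u,v)$-protocol in which node $j$ holds a vector $\mathbf z_j\in\mathbb R^q$. Its *transcript* $\Pi$ is the sequence of all bits received by the server. The vectors $\boldsymbol\theta,\mathbf w,\mathbf w_j,\boldsymbol\zeta_j,\boldsymbol\xi_j$ are standard normal and the $g_j$ are uniform signs, all independent. The constants do not depend on $q$.

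**Lemma 3.** *Let $\mathbf z_j=(\sin\varphi)\boldsymbol\theta+(\cos\varphi)\boldsymbol\zeta_j+\boldsymbol\xi_j$, with $0<\varphi<\pi/2$. The Fisher information in $\Pi$ satisfies*
$$\mathcal I(\varphi)\le\min\{(10+2m\sin^4\varphi)\,mu,\ \ 8m(u+v)\}.$$

The first bound is most useful when $\sin^2\varphi\asymp m^{-1/2}$. This is the source of the factor $\sqrt m$.

**Lemma 4.** *Fix $\mathbf y_0\in\mathbb R^q$ and $\varepsilon>0$. The total variation distance between the laws of $\Pi$ under*
$$\mathbf z_j=\mathbf y_0+\sqrt\varepsilon\,g_j\mathbf w+\boldsymbol\zeta_j+\boldsymbol\xi_j\qquad\text{and}\qquad\mathbf z_j=\mathbf y_0+\sqrt\varepsilon\,\mathbf w_j+\boldsymbol\zeta_j+\boldsymbol\xi_j$$
*is at most $C(\varepsilon^4m^3u^2)^{1/3}$.*

Section 3 combines these lemmas to prove the main result.

**Theorem 2.** *Consider the class (C1)–(C3), and suppose $n\ge p$.*

*(a) For every $v\le\infty$, we have $\mathcal R_1(\rho)\ge2/5$ whenever*
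$$\rho^2\le\frac{cp}{n\{m\min(p,\ u\sqrt m)\}^{1/2}}.$$

*(b) We have $\mathcal R(\rho)\ge2/5$ whenever*
$$\rho^2\le\frac{cp}{n\{m\min(p,\ u\sqrt m,\ u+v)\}^{1/2}}.$$

Under the conditions of Theorem 1, the radii in Theorems 1 and 2(b) agree within a factor $C(\log N)^{1/2}$. When $v\ge u\sqrt m$, the same holds for the problem of deciding between $d$ and $d+1$.

In particular, the full-data resolution is $\rho^2\asymp(p/m)^{1/2}/n$. Reaching it requires
$$u+v\gtrsim p\qquad\text{and}\qquad u\gtrsim p/\sqrt m .$$
These two conditions are sufficient up to a factor $\log N$. For fixed $d$, the total traffic of order $mp$ used by Xu, Zhu and Fan (2022) therefore cannot be reduced by more than a logarithmic factor, even if only the answer to (1.1) is wanted.

## 3. Least Favorable Examples

Put $q=p-d$, so that $q\ge p/(d+1)$.

**Example 1.** Fix vectors $\boldsymbol\mu_1,\dots,\boldsymbol\mu_H$ of norm at most one that span $\mathbb R^d$ and sum to zero. For $\mathbf b\in\mathbb R^q$, let $\mathbf B(\mathbf b)$ be the $p\times d$ matrix with upper block $\mathbf I_d$ and lower block $(\mathbf b,\mathbf 0,\dots,\mathbf 0)$. Let $Y$ be uniform on $H$ points, one in each slice. Given $Y\in I_h$, let
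$$\mathbf x\sim N\{\mathbf B(\mathbf b)\boldsymbol\mu_h,\mathbf I_p\}.$$

The log odds of the slices are affine in $\mathbf x$, and their gradients span the column space of $\mathbf B(\mathbf b)$. That space is therefore the central subspace. The component of $\mathbf x$ orthogonal to it is centered and independent of the remaining component. Thus (C1)–(C3) hold when $|\mathbf b|\le1$.

Give node $j$ the parameter $\mathbf b_j$, with $|\mathbf b_j|\le1$. Then $\|\mathbf P_j-\mathbf P_l\|_F^2$ is twice the squared sine of the angle between $(1,\mathbf b_j)$ and $(1,\mathbf b_l)$. It is at least $|\mathbf b_j-\mathbf b_l|^2/2$, and hence
$$\Delta\ge(2m)^{-1}\sum_j|\mathbf b_j-\bar{\mathbf b}|^2. \tag{3.1}$$

Node $j$ can generate its whole sample from one vector $\mathbf z_j\sim N(\sqrt n\,\mathbf b_j,\mathbf I_q)$. It draws the slice labels $h_1,\dots,h_n$ and the first $d$ covariates, whose law does not involve $\mathbf b_j$. Let $\mathbf t\in\mathbb R^n$ have entries $\mu_{h_i,1}/\sqrt n$, so that $|\mathbf t|\le1$. The remaining covariates are the rows of
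$$\mathbf t\mathbf z_j^{\mathrm T}+(\mathbf I_n-\mathbf t\mathbf t^{\mathrm T})^{1/2}\mathbf E,$$
where $\mathbf E$ has independent standard normal entries.

All this auxiliary randomness may be shared and then fixed. It therefore suffices to bound total variation distances uniformly over deterministic protocols with inputs $\mathbf z_j$.

**Example 2.** The null parameter is $\mathbf b_j=\mathbf 0$. The alternative prior is $\sqrt n\,\mathbf b_j=\sqrt\varepsilon\,g_j\mathbf e$, where $\mathbf e$ is uniform on $\{-1,1\}^q$. Let primes denote independent copies. If $\varepsilon^2qm<1$, the chi-squared divergence for the complete inputs satisfies
$$1+\chi^2=E\exp\{\varepsilon(\mathbf g^{\mathrm T}\mathbf g')(\mathbf e^{\mathrm T}\mathbf e')\}\le E\exp\{\varepsilon^2q(\mathbf g^{\mathrm T}\mathbf g')^2/2\}\le(1-\varepsilon^2qm)^{-1/2}. \tag{3.2}$$

**Example 3.** Let $0<\varepsilon\le\tau\le1/4$ and $\nu=2-\tau-\varepsilon$. Consider three priors:
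$$\sqrt{n\nu}\,\mathbf b_j=\begin{cases}\sqrt{\tau+\varepsilon}\,\boldsymbol\theta&\text{(null)},\\ \sqrt\tau\,\boldsymbol\theta+\sqrt\varepsilon\,\mathbf w_j&\text{(isotropic)},\\ \sqrt\tau\,\boldsymbol\theta+\sqrt\varepsilon\,g_j\mathbf w&\text{(signed)}.\end{cases}$$
Each individual node has the same marginal distribution under all three.

Under the null and isotropic priors, the vectors $\sqrt\nu\,\mathbf z_j$ follow the model of Lemma 3, with $\sin^2\varphi=\tau+\varepsilon$ and $\sin^2\varphi=\tau$, respectively. The two angles differ by at most $\varepsilon/\sqrt{2\tau}$. The total variation distance is at most $\frac12\int\mathcal I(\varphi)^{1/2}d\varphi$, so
$$\mathrm{TV}(\text{null},\text{isotropic})\le C\varepsilon\tau^{-1/2}\min\{(1+m\tau^2)mu,\ m(u+v)\}^{1/2}. \tag{3.3}$$
Applying Lemma 4 to $\sqrt2\,\mathbf z_j$, conditionally on $\boldsymbol\theta$, gives
$$\mathrm{TV}(\text{isotropic},\text{signed})\le C(\varepsilon^4m^3u^2)^{1/3}. \tag{3.4}$$

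**Proof of Theorem 2.** Choose a small constant $c_0$, and then a smaller constant $c_1$. We make three comparisons with the corresponding null:

1. Example 2, with $\varepsilon=c_1(mq)^{-1/2}$.
2. The signed prior, with $\tau=c_0m^{-1/2}$ and $\varepsilon=c_1(m^{3/2}u)^{-1/2}$.
3. For finite $v$, the isotropic prior, with $\tau=c_0$ and $\varepsilon=c_1\{m(u+v)\}^{-1/2}$.

By (3.2)–(3.4), the total variation distance between the transcripts is at most $0.05$ in each comparison.

Under each prior, $\max_j|\mathbf b_j|\le1$ with probability at least $0.99$. This follows from Markov's inequality and $n\ge p$. For the isotropic prior, we also use $E\max_j|\mathbf w_j|^2\le C(q+\log m)$ and $\varepsilon\le c_1m^{-1/2}$.

For every $m\ge2$, we have $\operatorname{pr}(\bar g^2<3/4)\ge1/2$. This is immediate for $m=2$, and follows from Markov's inequality for $m\ge3$. On this event, the first two alternatives have $d_0=d+1$ almost surely.

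A chi-squared variable exceeds a sufficiently small fixed multiple of its degrees of freedom with probability at least $0.99$. Thus (3.1) shows that each alternative prior gives probability at least $0.48$ to configurations in the class with $\Delta\ge c\varepsilon q/n$. In the first two comparisons, these configurations also have $d_0=d+1$.

Suppose $\rho^2\le c\varepsilon q/n$ and a test has maximal error probabilities $\alpha$ and $\beta$. Comparing its rejection probabilities under the two priors gives
$$0.48(1-\beta)\le\alpha+0.01+0.05.$$
Hence $\alpha+\beta>2/5$. The first two comparisons prove (a), and all three together prove (b). ∎

## 4. Conclusion

The cost of testing the structural dimension is governed by $\min(p,u\sqrt m,u+v)$. Up to a logarithmic factor, and under the conditions of Theorem 1, two rounds perform as well as any number of rounds.

Three limitations remain. First, the logarithmic gap is not closed, and the upper bound requires $n\gtrsim p\log N$ and $u\gtrsim\log N$. Second, the dependence on $d$ is not tracked. Third, the term $u+v$ is proved using alternatives with many additional directions. We have not shown that it persists when $d_0$ is known to be $d$ or $d+1$, although the terms $p$ and $u\sqrt m$ do.

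## Supplementary Material

### S1. Proofs of the upper bounds

**Proof of Lemma 1.** For a block of $s$ centered sub-Gaussian vectors, the standard covariance bound gives
$$\|\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma_j\|\le C[\{(p+t)/s\}^{1/2}+(p+t)/s]$$
with probability at least $1-2e^{-t}$ (Vershynin (2018), Sections 4.6–4.7). Also, $\operatorname{var}(\boldsymbol\alpha^{\mathrm T}\widehat{\boldsymbol\Gamma}\boldsymbol\alpha)\le C/s$ for unit vectors $\boldsymbol\alpha$. For symmetric $\mathbf M$, its spectral decomposition therefore gives
$$\operatorname{var}\{\operatorname{trace}(\mathbf M\widehat{\boldsymbol\Gamma})\}\le C\|\mathbf M\|_*^2/s, \tag{S.1}$$
where $\|\cdot\|_*$ is the nuclear norm.

The matrix $\boldsymbol\Omega(\boldsymbol\Gamma_j)$ has rank $d$, and its nonzero eigenvalues are at least $\lambda=c_*^{-4}$. Choose a constant $\delta>0$ so that, for complex symmetric $\boldsymbol\Gamma$ within $3\delta$ of $\boldsymbol\Gamma_j$, the map $\boldsymbol\Omega$ is holomorphic and stays within $\lambda/4$ of $\boldsymbol\Omega(\boldsymbol\Gamma_j)$. On this ball,
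$$\Phi(\boldsymbol\Gamma)=\mathbf I-\frac1{2\pi i}\oint_{|t|=\lambda/2}\{t\mathbf I-\boldsymbol\Omega(\boldsymbol\Gamma)\}^{-1}dt$$
is a holomorphic extension of $\Phi$. It has rank $d$ and operator norm at most three.

Put $D=e/\delta$. With probability at least $0.99$, all pilots are within $1/(8D)$ of their targets. Cauchy's estimate and the polarization inequality, whose constant is $l^l/l!\le e^l$, then give
$$\|A_l[\mathbf E_1,\dots,\mathbf E_l]\|_F\le3\sqrt d\,D^l\prod_i\|\mathbf E_i\|. \tag{S.2}$$
By independence of the blocks, $E\mathbf Z_j$ is the Taylor polynomial of $\Phi$ evaluated at $\boldsymbol\Gamma_j$. Its error is at most $C\sum_{l>\log N}8^{-l}\le C/N$.

Each block in the $l$th term has size at least $cn/l$. Consequently,
$$E\|\widehat{\boldsymbol\Gamma}_{l,i}-\boldsymbol\Gamma_j\|^2\le Clp/n,\qquad E\|\widehat{\boldsymbol\Gamma}_{l,i}-\widehat{\boldsymbol\Gamma}_0\|^2\le(4D)^{-2}.$$
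By the Efron–Stein inequality and (S.2), the covariance of the $l$th term has trace at most $Cl^216^{-l}p/n$.

A unit linear functional of that term is affine in each block, and (S.2) bounds the nuclear norm of its coefficient matrix. By (S.1) and Efron–Stein, its variance is at most $Cl^216^{-l}/n$. Summing standard deviations over $l$ proves the remaining claims. ∎

**Proof of Lemma 2.** Put
$$\mathbf D=m^{-1}\sum_j(\mathbf Z_j-\bar{\mathbf Z})(\mathbf Z_j'-\bar{\mathbf Z}')^{\mathrm T}.$$
Decompose each $\mathbf Z_j$ and $\mathbf Z_j'$ into its mean and its noise. The resulting terms are uncorrelated, and the squared entries of the $m\times m$ centering matrix sum to $m-1$. Lemma 1 therefore gives $E\operatorname{trace}\mathbf D=\Delta^*$ and
$$\operatorname{var}(\operatorname{trace}\mathbf D)\le C\Big(\frac{\Delta^*}{mn}+\frac p{mn^2}\Big),\qquad E\|\mathbf D\|_F^2\le C\Big(\Delta^{*2}+\frac{p^2}{mn^2}\Big).$$
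Algorithm 1 computes $\operatorname{trace}(\mathbf R\mathbf D\mathbf R^{\mathrm T})$. Given $\mathbf D$, this has mean $\operatorname{trace}\mathbf D$ and variance at most $2\|\mathbf D\|_F^2/r$. The first claim follows.

Algorithm 2 adds $(\bar{\mathbf a}-\mathbf c)^{\mathrm T}(\bar{\mathbf a}'-\mathbf c')$ to this statistic. Let $\mathbf S$ and $\mathbf S'$ be the empirical covariance matrices of the $\mathbf a_j$ and the $\mathbf a_j'$, with divisor $m$. Over the permutation, $\mathbf c-\bar{\mathbf a}$ has mean zero. The $(i,l)$ entry of its covariance is $\omega_{il}S_{il}$, where
$$\omega_{il}=k^{-2}\Big\{|J_i\cap J_l|-\frac{k^2-|J_i\cap J_l|}{m-1}\Big\},\qquad|\omega_{il}|\le k^{-1}.$$
Given $\mathbf R$, the matrices $\mathbf S$ and $\mathbf S'$ are independent. They have a common mean $\mathbf R\mathbf V\mathbf R^{\mathrm T}$, where
$$\operatorname{trace}\mathbf V\le\Delta^*+Cp/n,\qquad \|\mathbf V\|_F\le\Delta^*+C\sqrt p/n.$$
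The second moment of the added term is thus
$$E\sum_{i,l}\omega_{il}^2S_{il}S_{il}'\le k^{-2}E\|\mathbf R\mathbf V\mathbf R^{\mathrm T}\|_F^2=k^{-2}\Big\{\Big(1+\frac1r\Big)\|\mathbf V\|_F^2+\frac{(\operatorname{trace}\mathbf V)^2}r\Big\}.$$
This is at most $C(\Delta^{*2}/m+\psi^2)$. ∎

**Proof of Theorem 1.** Let $r_0$ and $m_0$ be large constants. Put $r_*=\min(u\sqrt m,u+v)$ and
$$r=\max\{r_0,\min(p,\lfloor cr_*/\log N\rfloor)\}.$$
Use Algorithm 1 if $v\le u$ or $m\le m_0$, in which case $r_*\le Cu$. Otherwise use Algorithm 2, noting that $r_*\le2v$. For sufficiently small $c$ and $u\ge C\log N$, the budgets allow $O(\log N)$ bits for every transmitted number.

With probability at least $0.99$, we have $\sum_j(|\mathbf a_j|^2+|\mathbf a_j'|^2)\le Cm$. On this event, $|\mathbf c|^2+|\mathbf c'|^2\le Cm$, and every transmitted number is at most $Cm$ in magnitude. Rounding to multiples of $N^{-2}$ uses $O(\log N)$ bits. It changes $\widehat\Delta$ by at most $C\sqrt{mr}/N^2\le C/N$.

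The hypothesis makes $\rho^2$ a large multiple of $\psi$, and $\psi\ge1/N$. Lemma 1 gives $|\sqrt{\Delta^*}-\sqrt\Delta|\le C/N$. Hence $\Delta^*\le\rho^2/100$ under $H_0$, and $\Delta^*\ge\rho^2/2$ under $H_1$. Lemma 2 and Chebyshev's inequality now bound each error probability by $0.05$, including the two exceptional events. ∎

### S2. Preliminaries for the lower bounds

Let $\gamma$ denote the standard normal law in the relevant dimension, and let $\mathrm{KL}$ denote relative entropy. We repeatedly use the variational inequality
$$E_\mu F\le\mathrm{KL}(\mu\|\nu)+\log E_\nu e^F. \tag{S.3}$$
We also use three published results.

* **Lehec (2013), Proposition 1, Theorem 2, and Lemmas 3 and 10.** If $\mathbf W$ is a standard Brownian motion and $\mathbf h$ is adapted, the law of $\mathbf W(1)+\int_0^1\mathbf h$ has relative entropy at most $\frac12E\int_0^1|\mathbf h|^2$ with respect to $\gamma$. Conversely, let $F$ be a smooth positive density with respect to $\gamma$, with $\nabla F\in L^2(\gamma)$. On a suitable filtered space, $F\,d\gamma$ has such a representation with equality. This is Föllmer's drift, and $\mathbf h(t)$ is the time-$t$ conditional expectation of $\nabla\log F$ at the terminal point.
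* **Talagrand (1996).** A law $\mu$ can be coupled with $\gamma$ with expected squared distance at most $2\mathrm{KL}(\mu\|\gamma)$.
* **Burkholder (1988).** For a Hilbert-valued martingale starting at zero, the $L^8$ norms of its terminal value and its square function are comparable, with universal constants.

A deterministic protocol defines a finite binary tree, with one node of the network answering at each vertex. The inputs leading to a transcript $\pi$ form a product set $\prod_jA_{j,\pi}$. The factor $A_{j,\pi}$ depends only on the history $\pi_j$ of link $j$. We discard transcripts whose input sets have Lebesgue measure zero.

Define $f_{j,\pi}(\mathbf y)=\operatorname{pr}(\mathbf y+\boldsymbol\xi_j\in A_{j,\pi})$. For inputs $\mathbf z_j=\mathbf y_j+\boldsymbol\xi_j$ with fixed $\mathbf y_j$, put
$$\kappa_j=-\log f_{j,\Pi}(\mathbf y_j),\qquad\mathbf s_j=\nabla\log f_{j,\Pi}(\mathbf y_j),\qquad\mathbf G_j=-\nabla^2\log f_{j,\Pi}(\mathbf y_j).$$
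Given $\Pi$, the $\boldsymbol\xi_j$ are independent. Their means are $\mathbf s_j$, their covariances are $\mathbf I-\mathbf G_j\succ0$, and their relative entropies with respect to $\gamma$ are $\kappa_j$.

Write $J(\mathbf C)=\operatorname{trace}\mathbf C-q-\log\det\mathbf C\ge0$. The normal law maximizes entropy for a given covariance, so
$$|\mathbf s_j|^2+J(\mathbf I-\mathbf G_j)\le2\kappa_j. \tag{S.4}$$
Bounds of this type on scores are familiar; see Barnes, Han and Özgür (2020). Averaging the conditional second moments over $\Pi$ gives
$$E\mathbf G_j=E\mathbf s_j\mathbf s_j^{\mathrm T},\qquad E\mathbf s_j\mathbf s_l^{\mathrm T}=\mathbf0\quad(j\ne l). \tag{S.5}$$
Given the other inputs, at most $2^u$ transcripts are possible, and each has probability $f_{j,\pi}(\mathbf y_j)$. Therefore
$$E\kappa_j\le u,\qquad\operatorname{pr}(\kappa_j>u+t)\le e^{-t}. \tag{S.6}$$

The conditional mean of $\boldsymbol\xi_j$ along the protocol is a martingale that moves only when node $j$ speaks. Such martingales are also used by Girish et al. (2023). Let $V_j$ be its squared square function. For coefficients $a_j\in\{0,\pm1\}$, two applications of Burkholder's inequality give
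$$\Big\|\sum_ja_j\mathbf s_j\Big\|_{L^8}^2\le C\Big\|\sum_jV_j\Big\|_{L^4}\le C\sum_j\|\mathbf s_j\|_{L^8}^2\le Cmu. \tag{S.7}$$

These statements also hold conditionally on random locations $\mathbf y_j$ that are independent of the $\boldsymbol\xi_j$.

Finally, suppose $\mathbf G_j$ is measurable with respect to a sigma-field $\mathcal F$, and $\mathbf X$ is a random vector. Apply (S.3) conditionally, with $F(\mathbf x)=\mathbf x^{\mathrm T}\mathbf G_j\mathbf x/2$. Since $-\log\det(\mathbf I-\mathbf G_j)=J(\mathbf I-\mathbf G_j)+\operatorname{trace}\mathbf G_j$, (S.4)–(S.6) yield
$$E\mathbf X^{\mathrm T}\mathbf G_j\mathbf X\le2E\,\mathrm{KL}\{\mathcal L(\mathbf X\mid\mathcal F)\|\gamma\}+2u. \tag{S.8}$$

### S3. Proof of Lemma 3

Put $\sigma=\sin\varphi$, $\omega=\cos\varphi$ and $\mathbf y_j=\sigma\boldsymbol\theta+\omega\boldsymbol\zeta_j$.

*The second bound.* If $\boldsymbol\theta$ and all $\boldsymbol\zeta_j$ are also observed, the score is $\sum_j\mathbf s_j^{\mathrm T}\mathbf X_j$, where $\mathbf X_j=\omega\boldsymbol\theta-\sigma\boldsymbol\zeta_j$. By (S.5),
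$$\mathcal I(\varphi)\le\sum_jE\mathbf X_j^{\mathrm T}\mathbf G_j\mathbf X_j.$$
The vector $\mathbf X_j$ is standard normal and independent of $\mathbf y_j$. Take $\mathcal F$ to be generated by $\mathbf y_j$ and the link history $\Pi_j$. The expected relative entropy in (S.8) is then the mutual information between $\mathbf X_j$ and $\Pi_j$ given $\mathbf y_j$.

A link history has at most $u+v$ symbols, each recording a direction and a bit. It therefore takes at most $16^{u+v}$ values, and the mutual information is at most $3(u+v)$. This proves $\mathcal I(\varphi)\le8m(u+v)$.

*The first bound.* Let $p_0(\pi)$ be the probability of $\pi$. Given $\Pi=\pi$, the vector $(\boldsymbol\theta,\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_m)$ has density $\prod_jf_{j,\pi}(\mathbf y_j)/p_0(\pi)$ with respect to $\gamma$. Represent it using Föllmer's drift:
$$\boldsymbol\theta=\mathbf W_0(1)+\int_0^1\mathbf h_0,\qquad\boldsymbol\zeta_j=\mathbf W_j(1)+\int_0^1\mathbf h_j.$$
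The drifts $\mathbf h_0(t)$ and $\mathbf h_j(t)$ are conditional expectations of $\sigma\sum_l\mathbf s_l$ and $\omega\mathbf s_j$, respectively. Put $e_j(\pi)=E_\pi\int_0^1|\mathbf h_j|^2$, where $E_\pi$ denotes expectation in this representation. The entropy identity reads
$$\log p_0(\pi)=\sum_{j\ge1}E_\pi\log f_{j,\pi}(\mathbf y_j)-\frac12\sum_{j\ge0}e_j(\pi). \tag{S.9}$$

Now replace $(\sigma,\omega)$ by $(\sigma_\eta,\omega_\eta)=(\sigma+\eta\omega,\omega-\eta\sigma)$, and call the resulting transcript law $p_\eta$. This line is tangent to the unit circle at unit speed. Its Fisher information at $\eta=0$ is therefore $\mathcal I(\varphi)$.

To bound $p_\eta(\pi)$ from below, keep the same Brownian motions and use the drifts $(\sigma/\sigma_\eta)\mathbf h_0$ and $(\omega/\omega_\eta)\mathbf h_j$. The $j$th location becomes $\mathbf y_j+\eta\mathbf X_j$, where now
$$\mathbf X_j=\omega\mathbf W_0(1)-\sigma\mathbf W_j(1).$$
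By (S.3) and Lehec's inequality, for small $|\eta|$,
$$\log p_\eta(\pi)\ge\sum_{j\ge1}E_\pi\log f_{j,\pi}(\mathbf y_j+\eta\mathbf X_j)-\frac{\sigma^2e_0(\pi)}{2\sigma_\eta^2}-\frac{\omega^2}{2\omega_\eta^2}\sum_{j\ge1}e_j(\pi).$$

Subtract this from (S.9) and average over $\pi\sim p_0$. We obtain an upper bound on $\mathrm{KL}(p_0\|p_\eta)$ that is an equality at $\eta=0$. Comparing second derivatives there gives
$$\mathcal I(\varphi)\le\sum_{j\ge1}E\mathbf X_j^{\mathrm T}\mathbf G_j\mathbf X_j+\frac{3\omega^2}{\sigma^2}Ee_0(\Pi)+\frac{3\sigma^2}{\omega^2}\sum_{j\ge1}Ee_j(\Pi). \tag{S.10}$$
Differentiation under the expectation is justified as follows. There are finitely many transcripts. Jensen's inequality shows that $-\log f_{j,\pi}$ grows at most quadratically, and (S.4) gives polynomial bounds on its first two derivatives. Both $\mathbf y_j$ and $\mathbf X_j$ have moments of all orders.

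Let $\mathcal S=\sum_jE|\mathbf s_j|^2$, so that $\mathcal S\le2mu$. Jensen's inequality and (S.5) give $Ee_0\le\sigma^2\mathcal S$ and $\sum_{j\ge1}Ee_j\le\omega^2\mathcal S$. The last two terms of (S.10) thus total at most $3\mathcal S$.

For the first term, we rotate two Brownian motions, as in Lehec's proof of the Shannon–Stam inequality. Given $\Pi$, the pair $(\mathbf y_j,\mathbf X_j)$ is the terminal value of the standard Brownian motion
$$(\sigma\mathbf W_0+\omega\mathbf W_j,\ \omega\mathbf W_0-\sigma\mathbf W_j)$$
with added drift $(\sigma\mathbf h_0+\omega\mathbf h_j,\mathbf 0)$. The chain rule for relative entropy, Lehec's inequality and (S.5) give
$$2E\,\mathrm{KL}\{\mathcal L(\mathbf X_j\mid\mathbf y_j,\Pi)\|\gamma\}\le E\Big|\sigma^2\sum_l\mathbf s_l+\omega^2\mathbf s_j\Big|^2\le\sigma^4\mathcal S+E|\mathbf s_j|^2.$$
Insert this into (S.8), sum over $j$, and use (S.10). We obtain
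$$\mathcal I(\varphi)\le(m\sigma^4+4)\mathcal S+2mu\le(10+2m\sigma^4)mu.\qquad∎$$

### S4. Proof of Lemma 4

The proof has three steps. We first bound a fourth moment. We use it to bound the effect of decoupling one node, and then combine these effects over the nodes.

**Step 1: A fourth-moment bound.** Fix the locations $\mathbf y_j$, a node $k$, and signs $g_l$. Put $\mathbf S=\sum_{l\ne k}g_l\mathbf s_l$. We claim that
$$E(\mathbf s_k^{\mathrm T}\mathbf S)^4\le C(mu)^2. \tag{S.11}$$
The argument establishes a correlation inequality in the spirit of Chakrabarti and Regev (2012).

Let $\boldsymbol\xi=\boldsymbol\xi_k$ and $\boldsymbol\xi'=(m-1)^{-1/2}\sum_{l\ne k}g_l\boldsymbol\xi_l$. These are independent standard normal vectors. The probability of a transcript given $(\boldsymbol\xi,\boldsymbol\xi')$ is a product of a function of $\boldsymbol\xi$ and a function of $\boldsymbol\xi'$. Hence their conditional law given $\Pi=\pi$ is a product, say $\mu\otimes\mu'$.

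Let $\gamma_t$ be the law of two standard normal vectors with cross-covariance $t\mathbf I$, where $|t|<1$. Define
$$L_t(\pi)=\int\frac{d\gamma_t}{d\gamma_0}\,d(\mu\otimes\mu').$$
Then $EL_t(\Pi)=1$.

Fix $\pi$. Apply Talagrand's coupling independently to the conditional laws of the $\boldsymbol\xi_j$. This represents $\mu$ and $\mu'$ as the laws of $\mathbf W+\mathbf U$ and $\mathbf W'+\mathbf U'$, with $\mathbf W$ and $\mathbf W'$ standard normal, such that
$$E|\mathbf U|^2+E|\mathbf U'|^2\le K:=2\kappa_k+\frac{|\mathbf S|^2+2\sum_{l\ne k}\kappa_l}{m-1}.$$
Now draw $(\mathbf W,\mathbf W')\sim\gamma_t$. Generate $\mathbf U$ from $\mathbf W$, and $\mathbf U'$ from $\mathbf W'$, independently and using the same conditional laws as before. By data processing, the law of $(\mathbf W+\mathbf U,\mathbf W'+\mathbf U')$ has relative entropy at most $\mathrm{KL}(\gamma_t\|\gamma_0)$ with respect to $\mu\otimes\mu'$.

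Up to an additive constant,
$$\log\frac{d\gamma_t}{d\gamma_0}(\mathbf x,\mathbf x')=\frac{2t\mathbf x^{\mathrm T}\mathbf x'-t^2(|\mathbf x|^2+|\mathbf x'|^2)}{2(1-t^2)}.$$
Moreover, $E\mathbf U^{\mathrm T}\mathbf W'=tE\mathbf U^{\mathrm T}\mathbf W$ and $E\mathbf U'^{\mathrm T}\mathbf W=tE\mathbf U'^{\mathrm T}\mathbf W'$. These cross terms cancel when we apply (S.3), leaving
$$\log L_t(\pi)\ge\frac{tE\mathbf U^{\mathrm T}\mathbf U'-t^2K/2}{1-t^2}.$$

Put $Z=\mathbf s_k^{\mathrm T}\mathbf S/\sqrt{m-1}$, which equals $(E\mathbf U)^{\mathrm T}E\mathbf U'$. The maximal correlation under $\gamma_t$ is $|t|$, so $|E\mathbf U^{\mathrm T}\mathbf U'-Z|\le|t|K/2$. With $\lambda=t/(1-t^2)$, it follows that $\log L_t\ge\lambda Z-\lambda^2K$. Averaging over the transcript gives
$$E\exp(\lambda Z-\lambda^2K)\le1\qquad\text{for every real }\lambda.$$
By (S.6) and (S.7), $EK^4\le Cu^4$. Splitting according to whether $K\le x^{3/2}u$ and optimizing over $\lambda$, we obtain
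$$\operatorname{pr}(|Z|>x\sqrt u)\le Cx^{-6}+2\exp(-\sqrt x/4).$$
Thus $EZ^4\le Cu^2$, which proves (S.11).

**Step 2: Decoupling one node.** Let $P$ and $P_0$ be the transcript laws under the first and second models of Lemma 4. Let $Q_k$ be the law under the first model when $g_k\mathbf w$ is replaced by an independent $\mathbf w_k$ at node $k$ alone. Write
$$\mathfrak h^2(P,Q)=1-\sum_\pi\sqrt{P(\pi)Q(\pi)}.$$
We claim that
$$\mathfrak h^2(P,Q_k)\le C(\varepsilon^2mu)^2. \tag{S.12}$$

By joint convexity, we may fix the signs $g_l$ for $l\ne k$. Let $(\mathbf w_k,\mathbf w)$ be jointly normal with standard marginals and cross-covariance $\alpha\mathbf I$, where $\alpha\in[-1,1]$. Put
$$\mathbf t_k=\mathbf y_0+\sqrt\varepsilon\,\mathbf w_k,\qquad\mathbf t_l=\mathbf y_0+\sqrt\varepsilon\,g_l\mathbf w\quad(l\ne k),\qquad\mathbf y_j=\mathbf t_j+\boldsymbol\zeta_j.$$
Denote the transcript law by $p_\alpha$. We must compare $(p_1+p_{-1})/2$ with $p_0$.

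Let $\bar E$ denote expectation given $\Pi$ and all the $\mathbf t_j$. Under $\bar E$, the $\boldsymbol\zeta_j$ are independent, with densities proportional to $f_{j,\Pi}(\mathbf t_j+\cdot)$ with respect to $\gamma$. Put $\bar{\mathbf G}_j=\bar E\mathbf G_j$ and $\mathbf M_j=\bar E\mathbf s_j\mathbf s_j^{\mathrm T}-\bar{\mathbf G}_j$.

Gaussian integration by parts gives $\bar E\boldsymbol\zeta_j\mathbf s_j^{\mathrm T}=\mathbf M_j$ and $\bar E\boldsymbol\zeta_j\boldsymbol\zeta_j^{\mathrm T}=\mathbf I+\mathbf M_j$. Therefore
$$\mathbf I+\bar{\mathbf G}_j=\bar E(\boldsymbol\zeta_j-\mathbf s_j)(\boldsymbol\zeta_j-\mathbf s_j)^{\mathrm T}\succeq0.$$
Also, $\bar{\mathbf G}_j\prec\mathbf I$. The function $J$ is convex, and $x-1-\log x\ge(x-1)^2/4$ on $(0,2]$. Together with (S.4), these facts imply
$$\|\bar{\mathbf G}_j\|\le1,\qquad\|\bar{\mathbf G}_j\|_F^2\le8\bar E\kappa_j. \tag{S.13}$$

For smooth functions with bounded derivatives, Gaussian interpolation gives
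$$\frac{d^2}{d\alpha^2}E\{F(\mathbf w_k)G(\mathbf w)\}=E\operatorname{trace}\{\nabla^2F(\mathbf w_k)\nabla^2G(\mathbf w)\}.$$
Apply this to the transcript probabilities after integrating out the $\boldsymbol\zeta_j$. We obtain $p_\alpha''(\pi)=\varepsilon^2E\{\Xi\,I(\Pi=\pi)\}$, where
$$\Xi=\operatorname{trace}\Big\{(\bar E\mathbf s_k\mathbf s_k^{\mathrm T}-\bar{\mathbf G}_k)\Big(\bar E\mathbf S\mathbf S^{\mathrm T}-\sum_{l\ne k}\bar{\mathbf G}_l\Big)\Big\}.$$
Conditional independence and (S.13) show that
$$|\Xi|\le\bar E\Big\{(\mathbf s_k^{\mathrm T}\mathbf S)^2+m|\mathbf s_k|^2+|\mathbf S|^2+4\sum_{l\ne k}(\kappa_k+\kappa_l)\Big\}.$$
The bounds (S.6), (S.7) and (S.11) are uniform in the locations, so $E\Xi^2\le C(mu)^2$. By Cauchy–Schwarz,
$$\sum_\pi\frac{p_\alpha''(\pi)^2}{p_\alpha(\pi)}\le C(\varepsilon^2mu)^2\qquad(-1\le\alpha\le1). \tag{S.14}$$

Let $\alpha(t)$ be a Brownian motion started at zero and stopped at its first visit $T$ to $\{-1,1\}$. Put $\tilde p_t=Ep_{\alpha(t)}$. Then $\tilde p_0=p_0$, $\tilde p_\infty=(p_1+p_{-1})/2$, and
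$$\partial_t\tilde p_t=\tfrac12E\{p''_{\alpha(t)}I(t<T)\}.$$
Cauchy–Schwarz and (S.14) give
$$\big\|\partial_t\sqrt{\tilde p_t}\big\|_{\ell^2}\le C\varepsilon^2mu\,\{\operatorname{pr}(T>t)\}^{1/2}.$$
The time $T$ has an exponential tail. Integrating over $t\ge0$ proves (S.12).

**Step 3: Combining the nodes.** At every vertex where node $k$ speaks, $Q_k$ and $P_0$ have the same transition probabilities. Indeed, under both laws its input is independent of the others and has the same distribution. We use this to prove
$$\mathrm{TV}(P,P_0)\le14\,\delta^{1/3},\qquad\delta=\sum_k\mathfrak h^2(P,Q_k). \tag{S.15}$$
Related Hellinger decompositions for product inputs appear in Jayram (2009) and Braverman et al. (2016).

For a transcript law $Q$ with the same support as $P$, let $h_t(Q)$ be the value of $\mathfrak h^2$ between their transitions at step $t$. Let $R_t$ be the square root of the likelihood ratio of $Q$ to $P$ after $t$ steps. Under $P$, we have $E(R_t\mid\text{past})=R_{t-1}\{1-h_t(Q)\}$. Hence
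$$\mathfrak h^2(P,Q)=E_P\sum_tR_{t-1}h_t(Q). \tag{S.16}$$

The event $\mathcal E=\{\min_tR_t<1/2\}$ satisfies $Q(\mathcal E)\le P(\mathcal E)/4$. Thus
$$2\mathfrak h^2(P,Q)\ge\{P(\mathcal E)^{1/2}-Q(\mathcal E)^{1/2}\}^2\ge P(\mathcal E)/4.$$
Using (S.16) on the complement of $\mathcal E$, we obtain
$$E_P\min\Big\{1,\sum_th_t(Q)\Big\}\le10\,\mathfrak h^2(P,Q).$$
Put $A=\sum_th_t(P_0)$. The agreement of the transitions gives $A\le\sum_k\sum_th_t(Q_k)$. Consequently, $P(A>\eta)\le10\delta/\eta$ for $0<\eta<1$.

Define $P'$ to follow the transitions of $P_0$ while the cumulative sum of the $h_t(P_0)$, including the current step, is at most $\eta$. Thereafter it follows the transitions of $P$.

Since $R_t^2$ is a nonnegative martingale of mean one, Doob's maximal inequality gives $E_P\max_tR_t\le2$. Applying (S.16) to $P'$ yields $\mathfrak h^2(P,P')\le2\eta$, and so $\mathrm{TV}(P,P')\le2\sqrt\eta$. The laws $P'$ and $P_0$ agree on $\{A\le\eta\}$. Therefore
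$$\mathrm{TV}(P,P_0)\le2\sqrt\eta+P'(A>\eta)\le4\sqrt\eta+10\delta/\eta.$$
For $0<\delta<1$, take $\eta=\delta^{2/3}$. The case $\delta\ge1$ is trivial, and the case $\delta=0$ follows by letting $\eta\to0$. This proves (S.15).

Finally, (S.12) gives $\delta\le C\varepsilon^4m^3u^2$, which completes the proof. ∎
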